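# Exact Learning Rate Limit of the Memory Augmented Neural Network Adaptive Controller for First Order Systems with a Fixed Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which gains keep the memory augmented neural network (MANN) adaptive controller of Muthirayan and Khargonekar stable for every command signal. We consider a first order plant with an unknown constant load, command feedforward, no leakage, and a fixed hidden layer of $N\ge2$ distinct increasing logistic units. The feedback gain exceeds the memory write constant $c$. Without memory, all gains give global asymptotic tracking. With $n_s$ identically initialized memory vectors, we find the critical learning rate in closed form. It is independent of the hidden weights and roughly inversely proportional to the memory size $n_sN$. Below it, the loop is locally stable and tracks every command, globally so if the error driven write term is omitted. Above it, some smooth periodic command defeats asymptotic tracking from almost every initial state. If there are at least two memory vectors, they may differ, and $cN>4$, then every choice of gains is destabilized by some smooth periodic command.

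## 1 Introduction

A working memory lets a learner hold recent experience and reuse it. Neural Turing machines [5] gave neural networks (NNs) such a memory, and Muthirayan and Khargonekar [1, 2] brought the idea into feedback control. In a feedback loop, however, a memory is also an additional dynamical system. This raises the question studied here: how much of the stability of an adaptive controller is lost when a working memory is attached to it?

The effect of additional dynamics on adaptation is a classical subject. Rohrs et al. [6] showed that unmodeled dynamics can destabilize an adaptive loop. Kokotović, Riedle and Praly [7] proved a stability criterion for sufficiently slow adaptation, and Anderson et al. [8] developed the passivity and averaging methods. For adaptive filters, Rupp and Sayed [9] derived sufficient step size conditions for filtered error algorithms, and Dallinger [10] studied algorithms whose update and output regressors differ.

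For the MANN controller, [1] and [2] state boundedness theorems for a sufficiently large, unspecified gain. Both use leakage in the update law and a robustifying term. The simulations in [1], and the flight control simulations in [2], switch off both devices and use a single memory vector. Later work changed the attention mechanism [3] or used a recurrent network instead [4]. To our knowledge, neither a necessary condition for stability nor an instability result has been given for this architecture.

We study the first order design of [1] without those two devices, with a fixed hidden layer and an unknown constant load. Our contributions are:

(i) *an explicit learning rate $\gamma^*$ below which the loop with identical memory vectors is locally stable for all commands;*

(ii) *a proof that $\gamma^*$ cannot be increased for any admissible hidden layer;*

(iii) *a proof that no gains are safe for all commands when the memory vectors may differ and $cN>4$.*

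The values $c=3/4$ and $N=6$ used in [1] satisfy the last inequality.

We borrow three ideas. The worst signal in (ii) compares the required supply and the available storage of Willems [11]. The splitting of the memory vectors used in (iii) is the mean field bifurcation familiar from the work of Rose, Gurewitz and Fox [12]. The passage from an unstable multiplier to almost every initial state follows Lee et al. [13].

Section 2 states the problem and Section 3 describes the controller. Section 4 contains the stability results and Section 5 discusses them. The proofs are collected in the appendix.

## 2 Problem Preliminaries

### 2.1 Problem Setup

The plant is

$$\dot x=f(x)+u,\qquad x\in\mathbb R, \tag{1}$$

with $f$ unknown and locally Lipschitz. A command is any $C^1$ function $y_d(t)$, and $e=x-y_d$ is the tracking error. The theorems concern $f\equiv d$, the unknown constant left by an additive abrupt change. Lemma 1 allows general $f$.

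The hidden layer output $\sigma=\sigma(x)\in(0,1)^N$ has components $\sigma_i(x)=1/(1+\exp(-v_ix-b_i))$. We write $K$ for the feedback gain, $\gamma>0$ for the learning rate and $c>0$ for the write constant. The last two are called $C_w$ and $c_w$ in [1].

**Assumption 1.** (i) $N\ge2$, the pairs $(v_i,b_i)$ are fixed and distinct, and $v_i>0$. (ii) $K>c$.

This assumption holds throughout. It implies that $\sigma(-\infty)=\mathbf 0$ and $\sigma(+\infty)=\mathbf 1=(1,\dots,1)^T$. The functions $1,\sigma_1,\dots,\sigma_N$ are linearly independent [14], and by analyticity they are so on every interval.

### 2.2 Objective and Motivation

Without memory, the standard Lyapunov argument gives $e\to0$ for all gains, commands and initial states. The designer can therefore choose the gains without knowing the command. Our objective is to determine what remains of this freedom when the memory is added. A constant load is a fair test, because the output bias alone can cancel it and so no failure can be blamed on approximation error.

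## 3 Control Architecture

### 3.1 Control and Update Laws

The control input and the update laws are

$$u=\dot y_d-Ke-\hat W^T(\sigma+M_r)-\hat b,\qquad \dot{\hat W}=\gamma\sigma e,\qquad \dot{\hat b}=\gamma e, \tag{2}$$

where $M_r$ is read from the memory. This is the first order design of [1] with $g_1=1$ and $\kappa=k_z=0$, simplified in two ways. The hidden layer is fixed, so the terms containing $\hat\sigma'$ are dropped and the gain is constant. Also, the known signal $\dot y_d$ is fed forward rather than learned, so the NN input is $x$ alone, as in the model reference design of [2].

### 3.2 Memory Interface

The memory consists of vectors $\mu_1,\dots,\mu_{n_s}\in\mathbb R^N$, with

$$\text{Memory Write:}\quad \dot\mu_j=z_j\big(-\mu_j+c\sigma+\iota\hat We\big), \tag{3}$$

$$\text{Memory Read:}\quad M_r=\sum_jz_j\mu_j,\qquad z_j=\frac{\exp(\mu_j^T\sigma)}{\sum_i\exp(\mu_i^T\sigma)}. \tag{4}$$

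The value $\iota=1$ gives the interface of [1], and $\iota=0$ omits its error driven term. All results hold for both values unless stated otherwise.

## 4 Learning Rate Limits and Stability

Put $a=1+c$ and $\lambda=1/n_s$. Fix comparison weights $W^*,b^*$. When $f\equiv d$ we always take $W^*=0$ and $b^*=d$. Define

$$\theta=\begin{bmatrix}\hat W-W^*\\ (\hat b-b^*)/\sqrt a\end{bmatrix},\qquad \phi=\begin{bmatrix}\sigma\\ 1/\sqrt a\end{bmatrix},\qquad \psi=\phi+\begin{bmatrix}M_r\\ c/\sqrt a\end{bmatrix}.$$

For $f\equiv d$, the deviation $X=(e,\theta)$ satisfies

$$\dot e=-Ke-\psi^T\theta,\qquad \dot\theta=\gamma\phi e. \tag{5}$$

In this case solutions exist for all $t\ge0$. For $\iota=0$ the coefficients of (5) are bounded. For $\iota=1$ the terms $e\hat W^TM_r$ cancel in the following derivative:

$$\frac{d}{dt}\Big[\frac{e^2}2+\frac{|\hat W|^2+(\hat b-d)^2}{2\gamma}+\sum_j\frac{|\mu_j|^2}2\Big]=-Ke^2+\sum_jz_j\mu_j^T(c\sigma-\mu_j)\le -Ke^2+\frac{c^2N}4. \tag{6}$$

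An *ideal solution* is one with $X\equiv0$. Its memory obeys

$$\dot\mu_j=z_j(c\sigma-\mu_j),\qquad \sigma=\sigma(y_d(t)). \tag{7}$$

Evaluating $\phi$ and $\psi$ along an ideal solution turns (5) into the linearized equation for $X$.

We call a command *destabilizing* if there are an ideal solution and an $\epsilon_0>0$ such that $\sup_{t\ge0}|e(t)|>\epsilon_0$ for almost every initial state sufficiently close to that of the ideal solution.

### 4.1 Identical Memory Vectors

Memory vectors that start equal remain equal. This covers $n_s=1$ and any memory initialized at zero. In this subsection the state is $(X,\mu)\in\mathbb R^{2N+2}$, where $\mu$ is the common vector, and "almost every" refers to this space.

Now $z_j=\lambda$. Write $\mu=c\bar\sigma+\nu$, where

$$\dot{\bar\sigma}=\lambda(\sigma-\bar\sigma),\qquad \dot\nu=\lambda(\iota\hat We-\nu),\qquad \bar\sigma(0)\in[0,1]^N.$$

If $\mu(0)\in[0,c]^N$ we take $\nu(0)=0$. Let $\bar\phi=(\bar\sigma,1/\sqrt a)$ and

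$$\xi=\theta^T\phi,\quad \eta=c\,\theta^T\bar\phi,\quad w=\hat W^T\nu,\quad \rho=\phi^T\bar\phi,\quad \Delta=f(x)-W^{*T}(\sigma+c\bar\sigma)-b^*.$$

Then

$$\dot e=-Ke-\xi-\eta-w+\Delta,\qquad \dot\eta=\lambda(c\xi-\eta)+c\gamma\rho e. \tag{8}$$

The key step is to eliminate $\xi$ by using $\zeta=\eta+c\lambda e$. With $\alpha=\lambda a$, $K_0=K-c\lambda$ and $q=\sqrt{\alpha K_0}$, we obtain

$$\dot\zeta=-\alpha\zeta+\beta e+c\lambda(\Delta-w),\qquad \beta=\lambda K+c\gamma\rho-q^2, \tag{9}$$

$$\frac d{dt}\Big(\frac{e^2}2+\frac{|\theta|^2}{2\gamma}\Big)=-K_0e^2-\zeta e+(\Delta-w)e. \tag{10}$$

Apart from $\Delta$ and $w$, the network and the command enter only through the scalar $\rho\in[1/a,N+1/a]$. Thus $\beta+q^2\in[\omega_-^2,\omega_+^2]$, where

$$\omega_-=\sqrt{\lambda K+c\gamma/a},\qquad \omega_+=\sqrt{\lambda K+c\gamma(N+1/a)}.$$

The stability condition will be

$$\omega_+-\omega_-<2q. \tag{11}$$

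Its left side increases strictly from $0$ to $\infty$ with $\gamma$. Solving a quadratic equation shows that (11) is equivalent to $\gamma<\gamma^*$, where

$$\boxed{\ \gamma^*=\frac{4q}{cN}\left(q+\frac{2q+\sqrt{4q^2(1+aN)+\lambda Ka^2N^2}}{aN}\right).\ } \tag{12}$$

**Lemma 1.** *Let $\gamma<\gamma^*$ and let the memory vectors start from a common value in $[0,c]^N$. There are positive constants $p,\delta,R,C_0$, depending only on $K,\gamma,c,N,n_s$, such that for all $f$, $W^*$, $b^*$ and all commands, the function*

$$L=\frac{e^2}2+\frac{|\theta|^2}{2\gamma}+\frac{|\nu|^2}{2\lambda}+\frac{\zeta^2}{2p^2}$$

*satisfies $\dot L\le-\tfrac12\delta K_0e^2+C_0\Delta^2$ whenever $\iota|\hat W|\le R$.*

For general $f$, the lemma bounds the energy of $e$ in terms of $L(0)$ and the energy of the residual $\Delta$, as long as $\iota|\hat W|\le R$. For constant $f$ the residual vanishes.

**Theorem 1.** *Let $f\equiv d$ and $\gamma<\gamma^*$, and let the memory vectors start from a common value in $[0,c]^N$. There are $r_0,C>0$, depending only on $K,\gamma,c,N,n_s$, such that for every command and every $|X(0)|<r_0$ the memory is bounded, $e(t)\to0$, and*

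$$\sup_{t\ge0}|X(t)|^2+\int_0^\infty e^2\,dt\le C|X(0)|^2 .$$

*One can choose $r_0\to\infty$ as $K\to\infty$ with the other parameters fixed. If $\iota=0$, one can take $r_0=\infty$.*

The next theorem shows that the quadratic function $L$ already gives the exact limit.

**Theorem 2.** *Let $f\equiv d$ and $\gamma>\gamma^*$, and let the memory vectors be identical. For every hidden layer satisfying Assumption 1 there is a smooth periodic command that is destabilizing. Under this command, $e(t)$ fails to converge to zero for almost every initial state in $\mathbb R^{2N+2}$.*

### 4.2 Distinct Memory Vectors

Attention is useful only if the memory vectors differ, so we now consider the full state space $\mathbb R^{N+2+n_sN}$. Theorem 1 suggests that a high gain or a low learning rate should still be enough. This is false.

**Theorem 3.** *Let $f\equiv d$, $n_s\ge2$ and $cN>4$. For every hidden layer satisfying Assumption 1, every $K>c$ and every $\gamma>0$, there is a smooth periodic command that is destabilizing. The unstable ideal solution is periodic, and its memory component is an exponentially stable solution of (7).*

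By the last statement, the memory settles properly when it is run on its own. The instability comes from its interaction with the update law. Lemma 1 and Theorems 1–3 are proved in Section 7.

## 5 Discussion

### 5.1 Size of the Limit

For large $N$ and $K$, formula (12) gives

$$\gamma^*\sim\frac{4\,(1+c+\sqrt{1+c})}{c}\,\frac{K}{n_sN},$$

which is about $16.4\,K/(n_sN)$ for $c=3/4$. Table 1 evaluates (12) for $c=3/4$, $N=6$ and $K=30$. This $K$ is the constant part of the gain simulated in [1] when $g_1=1$. The learning rate used there is $10$.

*Table 1. Critical learning rate for identical memory vectors.*

| $n_s$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| $\gamma^*$ | 99.7 | 50.4 | 20.3 | 10.2 | 5.1 |

For a constant command and a settled memory, the linearization (5) reduces to

$$\ddot e+K\dot e+\gamma(1+a|\sigma|^2)e=0.$$

The controller without memory obeys the same equation with $a=1$. Near this ideal solution, the memory therefore acts as an increase of $\gamma$ by a factor below $1+c$. The controller without memory can make the same increase without meeting any limit.

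### 5.2 Mechanisms of Instability

In Theorem 2 the command saturates the hidden units and then switches them off. While they are on, a small error builds up $\zeta$. While they are off, $\zeta$ returns energy to the weights through the term $-\zeta e$ in (10). The cycle has a net gain exactly when $\gamma>\gamma^*$.

In Theorem 3 the command cycles quickly through three levels. The stored vectors hardly move, but the attention follows the command instantly. This adds to the weight dynamics a term whose trace changes sign when the cycle is reversed. For short cycles it dominates the damping supplied by $K$.

Both constructions use rapidly varying commands, so a bound on the command rate may permit higher learning rates. For $\iota=1$, (6) still limits the long run mean of $e^2$ to $c^2N/(4K)$. Our results do not contradict the boundedness theorems of [1, 2], which assume leakage.

### 5.3 A Remedy

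Both mechanisms arise because $\hat W$ multiplies $\sigma+M_r$ but is updated along $\sigma$ alone. Replace $\hat W^TM_r$ in (2) by $\hat U^TM_r$, with $\dot{\hat U}=\gamma M_re$. For any $f=W^{*T}\sigma+b^*$, the standard Lyapunov function

$$\frac{e^2}2+\frac{|\hat W-W^*|^2+(\hat b-b^*)^2+|\hat U|^2}{2\gamma}$$

then has derivative $-Ke^2$. The error and the weights are bounded, hence so is the memory, and Barbalat's lemma gives $e\to0$. This holds for all gains, commands and initial states.

## 6 Conclusion

For a first order plant with a constant load and a fixed hidden layer, we determined the exact learning rate limit of the MANN controller with identical memory vectors. We also showed that no positive learning rate is safe for all commands when the vectors may differ and $cN>4$.

We have not settled the boundary case $\gamma=\gamma^*$, global stability below $\gamma^*$ for $\iota=1$, or distinct vectors with $cN\le4$. Adaptive hidden layers and higher order strict feedback systems also remain open.

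## 7 Appendix

### 7.1 Proof of Lemma 1

By (11), any $p$ slightly below $q+\omega_-$ satisfies $|p-q|<\omega_-$ and $\omega_+<p+q$. Hence $\beta+q^2$ stays in a compact subinterval of $\big((p-q)^2,(p+q)^2\big)$. Equivalently, $|p^2-\beta|\le2(1-\delta)pq$ for some $\delta\in(0,1)$. Since $q^2=\alpha K_0$,

$$S:=K_0e^2+\Big(1-\frac\beta{p^2}\Big)\zeta e+\frac{\alpha\zeta^2}{p^2}\ \ge\ \delta\Big(K_0e^2+\frac{\alpha\zeta^2}{p^2}\Big).$$

The derivative of $|\nu|^2/(2\lambda)$ is $we-|\nu|^2$. This also holds for $\iota=0$, because then $\nu\equiv0$. By (9) and (10),

$$\dot L=-S-|\nu|^2-\frac{c\lambda}{p^2}\zeta w+\Delta\Big(e+\frac{c\lambda}{p^2}\zeta\Big).$$

Set $R^2=2\delta\alpha p^2/(c\lambda)^2$. If $\iota|\hat W|\le R$, then

$$\frac{c\lambda}{p^2}|\zeta w|\le|\nu|^2+\frac{\delta\alpha\zeta^2}{2p^2}.$$

By Young's inequality, the term containing $\Delta$ is at most $\frac\delta2(K_0e^2+\alpha\zeta^2/p^2)+C_0\Delta^2$ for a suitable $C_0$. Adding the estimates proves the lemma. ∎

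### 7.2 Proof of Theorem 1

Here $\Delta=0$, and $L(0)\le C_1|X(0)|^2$ for a constant $C_1$ depending only on the parameters. Put $r_0^2=R^2/(2\gamma C_1)$, and note that $|\hat W|^2\le2\gamma L$.

If $|X(0)|<r_0$, Lemma 1 shows that $L$ does not increase before $|\hat W|$ reaches $R$. So $|\hat W|$ never reaches $R$. For $\iota=0$ no restriction on $X(0)$ is needed. Integrating the inequality of Lemma 1 gives the stated estimate and bounds $\nu$. Then $\dot e$ is bounded, and $e\to0$ by Barbalat's lemma.

As $K\to\infty$ we have $\omega_\pm^2/q^2\to1/a$. For large $K$ we may therefore take $p=q$ and $\delta=1/(4a)$. Then $R\to\infty$ while $C_1$ stays bounded. ∎

### 7.3 An Instability Criterion

**Lemma 2.** *Let $f\equiv d$ and let $y_d$ be smooth, nonconstant and $T$-periodic. Suppose that (7) has a $T$-periodic solution with all Floquet multipliers inside the unit circle, and that (5), evaluated along it, has a multiplier outside the unit circle. Then:*

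*(a) along this ideal solution, the components of $\psi$ are linearly independent functions of time;*

*(b) the initial states whose solutions converge to it form a null set;*

*(c) the command is destabilizing.*

*The same holds for the loop restricted to identical memory vectors.*

*Proof.* (a) Suppose $\theta^T\psi\equiv0$ for a constant vector $\theta$. Put $F=\theta^T\phi$ and $\eta_j=\theta^T(\mu_j,c/\sqrt a)$. Then $\dot\eta_j=z_j(cF-\eta_j)$ and $\sum_jz_j\eta_j=-F$, so

$$\frac12\frac d{dt}\sum_j\eta_j^2=-cF^2-\sum_jz_j\eta_j^2 .$$

Periodicity forces $F\equiv0$. The range of $y_d$ is a nondegenerate interval, so $\theta=0$.

(b) The period map of the closed loop is a diffeomorphism onto its image, and the ideal solution gives a fixed point. The set $X=0$ is invariant, so the derivative there is block triangular. It therefore has an eigenvalue of modulus greater than one.

By the center-stable manifold theorem [15, Theorem III.7], the fixed point has a neighborhood $\mathcal N$ such that all points whose forward orbit stays in $\mathcal N$ lie in a $C^1$ disc of positive codimension. This disc and all its preimages under the period map are null sets, which proves (b).

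(c) Let $X_k$ and $\tilde\mu_k$ be the deviations from the fixed point at time $kT$. The map $(X_0,\tilde\mu_0)\mapsto e|_{[0,T]}\in C[0,T]$ is $C^1$ and vanishes when $X_0=0$. Its derivative in $X_0$ at the fixed point is injective. Indeed, $e\equiv0$ in the linearized equation makes $\theta$ constant with $\theta^T\psi\equiv0$, and (a) applies.

Hence, in a suitable norm and on a small box $\{|X|\le\epsilon_1,\ \|\tilde\mu\|\le\epsilon_1\}\subset\mathcal N$, there are constants $C_2$ and $\vartheta<1$ with

$$|X_k|+|X_{k+1}|\le C_2\sup_t|e(t)|,\qquad \|\tilde\mu_{k+1}\|\le\vartheta\|\tilde\mu_k\|+C_2|X_k|.$$

For $\epsilon_0$ small enough, an orbit that starts in the box and has $\sup|e|\le\epsilon_0$ never leaves the box. Its initial state therefore lies in the disc. ∎

### 7.4 Proof of Theorem 2

**Step 1: a pulse that gains energy.** Let $\beta^\circ(t)$ equal $\omega_+^2-q^2$ for $t<0$ and $\omega_-^2-q^2$ for $t\ge0$. For $E\in L^2(\mathbb R)$, let $\zeta\in L^2(\mathbb R)$ solve $\dot\zeta=-\alpha\zeta+\beta^\circ E$, and put

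$$J(E)=\int_{\mathbb R}(K_0E^2+\zeta E)\,dt.$$

Let $p_+=\omega_+-q$ and $p_-=\omega_-+q$. The hypothesis $\gamma>\gamma^*$ says that $p_+>p_->0$. Substitution shows that the following pair solves the equation:

$$\zeta=\exp\Big(\frac{\alpha\omega_+t}q\Big),\quad E=\frac{\alpha\zeta}{qp_+}\quad(t<0);\qquad \zeta=\exp\Big(-\frac{\alpha\omega_-t}q\Big),\quad E=-\frac{\alpha\zeta}{qp_-}\quad(t\ge0).$$

For this pair,

$$J=\frac1{2p_+^2}-\frac1{2p_-^2}<0.$$

Since $J$ is continuous on $L^2$, we can fix a smooth, compactly supported $E$ with $J(E)<0$.

**Step 2: repeating the pulse.** Let $\mathcal C$ be the interior of the convex hull of $\sigma(\mathbb R)$. It is nonempty by linear independence, and its closure contains $\mathbf 0$ and $\mathbf 1$. If $\sigma_+\in\mathcal C$ and $0<s<1$, then $s\sigma_+\in\mathcal C$.

Let $\phi_0$ be the $T$-periodic signal equal to $(\sigma_+,1/\sqrt a)$ on $[-T/2,0)$ and to $(s\sigma_+,1/\sqrt a)$ on $[0,T/2)$. For large $T$, extend $E$ from $[-T/2,T/2)$ so that it is antiperiodic, that is, $E(t+T)=-E(t)$. In Steps 2–4 a bar denotes the steady state response of the filter $\dot{\bar v}=\lambda(v-\bar v)$, and $\langle\cdot\rangle$ denotes the mean over a period.

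Define $\beta$ as in (9) with $\rho=\phi_0^T\bar\phi_0$. Let $\zeta$ be the antiperiodic solution of $\dot\zeta=-\alpha\zeta+\beta E$. As $T\to\infty$, $\sigma_+\to\mathbf 1$ and $s\to0$, we have $\beta\to\beta^\circ$ uniformly on the support of the original pulse. On that support, earlier pulses contribute $O(\exp(-\alpha T))$ to $\zeta$. We can thus fix $T,\sigma_+,s$ so that

$$\langle K_0E^2+\zeta E\rangle<0. \tag{13}$$

**Step 3: an exponentially growing solution.** Since $N\ge2$, there is a unit vector $n\in\mathbb R^{N+1}$ with last component zero that is orthogonal to $(\sigma_+,0)$. It is orthogonal to $\phi_0$ and $\bar\phi_0$. Consider the linear system (5) with $\psi=\phi+c\bar\phi$ and

$$\phi=\phi_0+\varepsilon r\,n,$$

where the bounded antiperiodic scalar $r$ is to be found. We seek a solution

$$e=\varepsilon\exp(\chi t)E,\qquad \theta=\exp(\chi t)(\varepsilon\Theta_\chi+Bn), \tag{14}$$

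where $\chi$ is real and $B$ is a $T$-periodic scalar function with $\langle B\rangle=1$. Here $\Theta_\chi$ is the unique antiperiodic solution of $\dot\Theta+\chi\Theta=\gamma\phi_0E$. It is orthogonal to $n$ and depends smoothly on $\chi$.

Substitution shows that (14) solves (5) if

$$B(r+c\bar r)=G_\chi:=-\dot E-(K+\chi)E-\Theta_\chi^T(\phi_0+c\bar\phi_0), \tag{15}$$

$$\dot B+\chi B=\gamma\varepsilon^2rE. \tag{16}$$

For $B$ near $1$, equation (15) is solved by $r=G_\chi/B-c\bar r$, where $\bar r$ is the antiperiodic solution of $\dot{\bar r}=-\alpha\bar r+\lambda G_\chi/B$. Thus $r\in L^\infty$ depends smoothly on $(B,\chi)$.

At $\varepsilon=0$, equation (16) has the solution $(B,\chi)=(1,0)$. Its linearization there is $(B_1,\chi_1)\mapsto\dot B_1+\chi_1$, where $B_1$ is Lipschitz and periodic with mean zero. This is an isomorphism onto the periodic $L^\infty$ functions. The implicit function theorem gives a solution for all small $\varepsilon$, and averaging (16) gives

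$$\chi=\gamma\varepsilon^2\langle rE\rangle.$$

To find the sign, evaluate $r$ at $(B,\chi)=(1,0)$ and put $\xi=r+\Theta_0^T\phi_0$ and $\eta=c(\bar r+\Theta_0^T\bar\phi_0)$. Then $(E,\xi,\eta)$ satisfies (8) with $w=\Delta=0$. So $\eta+c\lambda E$ is the function $\zeta$ of Step 2. Also, $\gamma\Theta_0^T\phi_0E=\frac12\frac d{dt}|\Theta_0|^2$ has mean zero. Therefore, by (13),

$$\langle rE\rangle=\langle\xi E\rangle=-\langle KE^2+\eta E\rangle=-\langle K_0E^2+\zeta E\rangle>0.$$

Fix $\varepsilon>0$ so small that $\chi>0$ and the first $N$ components of $\phi$, denoted $\sigma^\circ(t)$, stay in a compact subset of $\mathcal C$. The resulting $2T$-periodic linear system has the multiplier $\exp(2\chi T)>1$.

**Step 4: realization by a command.** Divide $[0,2T]$ into short intervals. On each, the mean of $\sigma^\circ$ is a convex combination of finitely many values $\sigma(y)$. Let $y_d$ dwell at those levels $y$ for the corresponding fractions of the interval, and smooth its jumps on a set of small measure.

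As the mesh and this measure tend to zero, $\sigma(y_d(\cdot))\to\sigma^\circ$ weak-$*$ in $L^\infty$, and the periodic filter responses converge uniformly. The coefficients of (5) are affine in $(\phi,\bar\phi)$, so they are uniformly bounded and converge weak-$*$. Applying the Arzelà–Ascoli theorem to the integral form of (5) shows that the monodromy matrices converge.

Hence some smooth nonconstant periodic command gives a multiplier outside the unit circle. For identical vectors, (7) is a stable linear filter. Lemma 2 applies, and the command is destabilizing.

**Step 5: failure of tracking.** By Lemma 2(b), it suffices to show that every solution with $e\to0$ converges to the periodic ideal solution. For such a solution $\dot\theta\to0$.

We first show that $\nu\to0$. This is clear for $\iota=0$, so let $\iota=1$. Put $h=(1+\lambda|\hat W|^2)^{1/2}$, so that $\dot h\to0$. The equation

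$$\frac d{dt}\frac\nu h=-\Big(\lambda+\frac{\dot h}h\Big)\frac\nu h+\lambda\frac{\hat W}he$$

gives $\nu/h\to0$. Let $Y=(\zeta+w)/h$ and $H=e^2/2+|\theta|^2/(2\gamma)+Y^2/2$. From (9), (10) and $\dot w=-\lambda w+(\lambda|\hat W|^2+\gamma\sigma^T\nu)e$, we get

$$\dot H=-K_0e^2-\Big(\alpha+\frac{\dot h}h\Big)Y^2+\frac{\beta-1+\gamma\sigma^T\nu}{h}\,eY.$$

So there are $t_0$ and $h_0$ such that $\dot H\le0$ whenever $t\ge t_0$ and $h\ge h_0$.

If instead $h(t)\le h_0$, then $\hat W$ and $\nu$ are bounded on $[t,t+1]$, uniformly in $t$. Integrating the first equation of (5) over that interval bounds $\hat b(t)$, and hence $H(t)$, uniformly as well. Together the two cases show that $H$ is bounded. So $\hat W$ is bounded and $\nu\to0$.

It follows that $\mu$ and $\psi$ approach their values $\mu^*(t)$ and $\psi^*(t)$ on the periodic ideal solution. Integrating the first equation of (5) from the time $t_k=2kT$ gives

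$$\max_{0\le t\le2T}\Big|\theta(t_k)^T\int_0^t\psi^*(t')\,dt'\Big|\le o(1)\,\big(1+|\theta(t_k)|\big).$$

By Lemma 2(a), the left side is a norm of $\theta(t_k)$. Hence $\theta\to0$. ∎

### 7.5 Proof of Theorem 3

Consider a command of period $\tau$ that visits levels $y_1,y_2,y_3$, in this order, for fractions $\pi_1,\pi_2,\pi_3$ of the period. Put $\sigma^{(l)}=\sigma(y_l)$. The average of (7) is

$$\dot\mu_j=F_j(\mu):=\sum_l\pi_l\,z_j(\mu,\sigma^{(l)})\,(c\sigma^{(l)}-\mu_j). \tag{17}$$

**Step 1: a stable memory with two distinct contents.** Begin with the limiting data $\sigma^{(1)}=\mathbf 1$, $\sigma^{(2)}=\mathbf 0$ and $\pi_3=0$. Write $\mu_j=cm_j\mathbf 1+\mu_j^\perp$ with $\mu_j^\perp\perp\mathbf 1$. Let $\Sigma=\sum_i\exp(cNm_i)$ and $z_j=\exp(cNm_j)/\Sigma$. Then (17) becomes

$$\dot m_j=\pi_1z_j(1-m_j)-\pi_2\lambda m_j,\qquad \dot\mu_j^\perp=-(\pi_1z_j+\pi_2\lambda)\mu_j^\perp .$$

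The function $\log\frac m{1-m}$ has slope $4<cN$ at $1/2$, and it is strictly convex and unbounded on $(1/2,1)$. So the equation

$$\log\frac m{1-m}=cN\big(m-\tfrac12\big)$$

has roots $m_+>1/2$ and $m_-=1-m_+$, and $1/(m_\pm(1-m_\pm))>cN$.

Set $m_1=m_+$ and $m_j=m_-$ for $j\ge2$. This is an equilibrium if we choose $\pi_1/\pi_2=\lambda\Sigma\exp(-cN/2)$. There $\pi_2\lambda=\pi_1z_j(1-m_j)/m_j$, so the Jacobian of the $m$ equations is

$$-\pi_1\operatorname{diag}(1-m_j)\left[\operatorname{diag}\Big(z_j\Big(\frac1{m_j(1-m_j)}-cN\Big)\Big)+cN\,zz^T\right].$$

This is minus a product of two positive definite matrices, so it is Hurwitz. The $\mu^\perp$ block is Hurwitz too.

By the implicit function theorem, for all nearby data (17) has a locally unique equilibrium $\mu^\circ$, with Hurwitz Jacobian. Uniqueness and symmetry give $\mu_2^\circ=\dots=\mu_{n_s}^\circ$.

**Step 2: the third level.** Define

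$$\phi_l=(\sigma^{(l)},1/\sqrt a),\qquad \phi_{\rm av}=\sum_l\pi_l\phi_l,\qquad D=(\mu_1^\circ-\mu_2^\circ,\,0).$$

Let $P$ be the orthogonal projection onto $\phi_{\rm av}^\perp$, and put

$$g_l=D^TP\phi_l,\qquad Z_l=z_1(\mu^\circ,\sigma^{(l)})-\sum_k\pi_kz_1(\mu^\circ,\sigma^{(k)}).$$

Note that $\sum_l\pi_l(g_l,Z_l)=(0,0)$.

For the limiting data, $D$ is a positive multiple of $(\mathbf 1,0)$ and $\phi_{\rm av}=(\pi_1\mathbf 1,1/\sqrt a)$. Thus $g_l$ is an affine function of $\mathbf 1^T\sigma^{(l)}$, and this function is nonconstant because $PD\ne0$. In contrast,

$$z_1(\mu^\circ,\sigma)=\frac1{1+(n_s-1)\exp\big(-c(m_+-m_-)\mathbf 1^T\sigma\big)}$$

is not affine in $\mathbf 1^T\sigma\in[0,N]$. Since $\mathbf 1^T\sigma(y)$ takes every value in $(0,N)$, we can choose $y_3$ so that the three points $(g_l,Z_l)$ are not collinear.

This property persists for nearby data. Fix $y_1$ large and positive, $y_2$ large and negative, and $\pi_3>0$ small, rescaling $\pi_1$ and $\pi_2$. The three points have barycenter zero and are not collinear, so

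$$g_1Z_2-g_2Z_1\ne0. \tag{18}$$

**Step 3: short periods.** The period map of (7) is smooth in $(\mu,\tau)$ and equals $\mu+\tau F(\mu)+O(\tau^2)$. Apply the implicit function theorem to its displacement divided by $\tau$. For small $\tau$ this gives a periodic solution $\mu^\circ+O(\tau)$, whose multipliers lie inside the unit circle by Step 1.

Along this solution write (5) as $\dot X=A(t)X$. On the $l$th part of the period, $A(t)=A_l+O(\tau)$, where

$$A_l=\begin{bmatrix}-K&-\psi_l^T\\ \gamma\phi_l&0\end{bmatrix},\qquad \psi_l=\phi_l+c\,\phi_{\rm av}+Z_lD.$$

The formula for $\psi_l$ follows from $M_r=\mu_2^\circ+z_1(\mu_1^\circ-\mu_2^\circ)$ and $\sum_jF_j(\mu^\circ)=0$.

Summing (7) over $j$ gives $\sum_j\dot\mu_j=c\sigma-M_r$, which has mean zero over a period. The mean of $A(t)$ is therefore exactly

$$A_{\rm av}=\begin{bmatrix}-K&-a\phi_{\rm av}^T\\ \gamma\phi_{\rm av}&0\end{bmatrix}.$$

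Expanding the monodromy matrix $\Phi$ to second order gives

$$\frac1\tau\log\Phi=A_{\rm av}+\frac\tau2\sum_{l>k}\pi_l\pi_k\,(A_lA_k-A_kA_l)+O(\tau^2).$$

The matrix $A_{\rm av}$ has a semisimple zero eigenvalue with spectral projection $\Pi=\operatorname{diag}(0,P)$. Its other two eigenvalues are the roots of $s^2+Ks+a\gamma|\phi_{\rm av}|^2$. Under a small perturbation $\mathcal E$, the eigenvalues near zero have sum $\operatorname{tr}(\Pi\mathcal E)+O(\|\mathcal E\|^2)$ [16, Chapter II, §2].

We compute

$$\operatorname{tr}(\Pi A_lA_k)=-\gamma\,\psi_k^TP\phi_l=-\gamma\,(\phi_k^TP\phi_l+Z_kg_l),$$

so the commutator of $A_l$ and $A_k$ contributes $\gamma(g_kZ_l-g_lZ_k)$. The terms with $l=3$ cancel because $\sum_k\pi_k(g_k,Z_k)=(0,0)$. The eigenvalues of $\tau^{-1}\log\Phi$ near zero thus have sum

$$\frac{\gamma\tau}2\,\pi_1\pi_2\,(g_1Z_2-g_2Z_1)+O(\tau^2).$$

Visiting the first two levels in the opposite order leaves (17) unchanged and reverses the sign of the leading term. By (18), one of the two orders makes the sum positive for small $\tau$. For that order, $\Phi$ has an eigenvalue outside the unit circle.

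**Step 4: smoothing.** Fix such a $\tau$ and smooth the jumps of the command on a set of small measure. As that measure tends to zero, the period map of (7) converges in $C^1$ on compact sets. Its stable fixed point therefore persists. The coefficients of (5) converge in $L^1$, so the multiplier outside the unit circle persists as well. Lemma 2 completes the proof. ∎
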